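# A Short Proof of Closed-Loop Guarantees for a Corrected Nonlinear Stochastic MPC Scheme under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of recursive feasibility, hard and chance constraint satisfaction, and practical asymptotic stability for the stochastic model predictive control scheme of Schlüter and Allgöwer. The setting is theirs: a locally incrementally stabilizable system with bounded disturbances, Lipschitz constraints, monotone disturbance bounds and terminal ingredients. Our candidate solution keeps the previous disturbance bounds, so one linear identity replaces the comparison of tubes. The theorem is false as printed, and we prove it after two corrections, each motivated by a counterexample. One terminal inequality is evaluated at the perturbed state, and input-dependent chance constraints receive a first-step constraint. We also make precise a monotonicity assumption and the radius of practical stability.

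*Keywords:* Predictive control, Chance constraints, Recursive feasibility, Nonlinear systems

## 1. Introduction

Model predictive control (MPC) solves an optimal control problem at every sampling instant. Its analysis must show that the next problem is again feasible, that the constraints hold in closed loop, and that the state approaches the target. Schlüter and Allgöwer (2019, Thm. 10) state these guarantees for a nonlinear stochastic MPC scheme with bounded, state- and input-dependent disturbances. They assume local incremental stabilizability, Lipschitz constraints, monotone disturbance bounds and suitable terminal ingredients. We write [SA] for the December 2019 arXiv version of their paper, to which all our comments refer.

This paper simplifies the proof. The disturbance bounds are decision variables of the scheme, so a candidate solution may copy them from the previous solution. The old and new tube sizes then obey the same linear recursion. Their difference is exactly the bound on the distance between the old and new predictions, and the two terms cancel in the tightened constraints.

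The printed theorem admits counterexamples (Sec. 4), so we prove it with two corrections.

1. The terminal inequality for the chance constraints is evaluated at the perturbed successor state.
2. A chance constraint that depends on the input is imposed on the applied input whenever the last disturbance was small.

If the chance constraints involve only the state, the scheme is unchanged, and the first correction follows from an inequality that the proof in [SA] already uses.

Two further points need precision. One monotonicity assumption in [SA] has no quantifier. Under its strong reading we treat the printed tube recursion, and under its weak reading we change one argument of that recursion. Also, our radius of practical stability depends on the optimal cost near the origin. It vanishes with the disturbance bound if the origin is strictly feasible (Rem. 10), but not in general.

### Related work

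The proof in [SA] extends, and relies on, the six-part proof for robust MPC by Köhler et al. (2019a, Thm. 1). Together they form the only proof for this scheme that we know. Both recompute the disturbance bounds along the candidate and compare bounds and tube sizes by a coupled induction. We take the candidate *inputs*, the contraction estimate and the cost comparison from these works.

For a constant disturbance bound, the exact identity between successive tubes is classical (Chisci et al., 2001; Köhler et al., 2018). Our point is that it survives for state- and input-dependent bounds. Copying tube variables is also standard when whole sets are optimized (Köhler et al., 2019b, Thm. 1). That argument does not apply directly here, because the tube restarts from the measured state with size zero.

Treating one disturbance stochastically and the others robustly is established for linear systems (Kouvaritakis and Cannon, 2016, Ch. 8). Köhler et al. (2023, Rem. 1) note that those linear schemes do not handle chance constraints on the input. Our stability step is an explicit form of the usual argument for practical Lyapunov functions (Grüne and Stieler, 2014).

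### Notation

The norm is Euclidean, and $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions. $\mathbb P_t$ is probability conditioned on the history up to time $t$. The origin is *practically asymptotically stable with radius $R$* if, for some $\gamma\in\mathcal{KL}$ and every feasible initial state, $\|x(t)\|\le\max\{\gamma(\|x(0)\|,t),R\}$ holds almost surely for all $t$.

## 2. Preliminaries

### 2.1 Problem setup

The system is
$$x(t+1)=f(x(t),u(t))+d_w(x(t),u(t),d(t)),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f(0,0)=0$, and independent, identically distributed $d(t)$. We write $d_w(x,u)$ for the random model mismatch at $(x,u)$. The hard constraints and the individual chance constraints (ICCs) are
$$(x(t),u(t))\in\mathcal Z:=\{(x,u)\mid g_i(x,u)\le0,\ i=1,\dots,q_{\rm R}\},\tag{2}$$
$$\mathbb P_t[h_j(x(t+1),u(t+1))\le0]\ge p_j,\qquad j=1,\dots,q_{\rm P}.\tag{3}$$
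The set $\mathcal Z$ is compact, and $\mathcal P\subset(0,1)$ is the set of the levels $p_j$.

**Assumption 1.** For each $\varepsilon\in[0,1]$ there is a function $\hat w^\varepsilon:\mathcal Z\to\mathbb R_{\ge0}$ with $\mathbb P[\|d_w(x,u)\|\le\hat w^\varepsilon(x,u)]\ge\varepsilon$ on $\mathcal Z$.

### 2.2 Local incremental stabilizability

We work with the square root $\Delta=\sqrt{V_\delta}$ of the incremental Lyapunov function of [SA], and with $\bar s=\sqrt{\delta_{\rm loc}}$.

**Assumption 2.** There are maps $\kappa:\mathbb R^n\times\mathcal Z\to\mathbb R^m$ and $\Delta:\mathbb R^n\times\mathcal Z\to\mathbb R_{\ge0}$, and constants $c_l,c_u,\kappa_{\max},\bar s>0$ and $\rho\in(0,1)$, with the following properties. The map $\Delta$ is continuous in its first argument, and $\Delta(z,z,v)=0$. Whenever $\Delta(x,z,v)\le\bar s$,
$$c_l\|x-z\|^2\le\Delta(x,z,v)^2\le c_u\|x-z\|^2,\tag{4a}$$
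$$\|\kappa(x,z,v)-v\|^2\le\kappa_{\max}\Delta(x,z,v)^2,\tag{4b}$$
$$\Delta\big(f(x,\kappa(x,z,v)),f(z,v),v^+\big)\le\rho\,\Delta(x,z,v),\tag{4c}$$
the last for every $v^+$ with $(f(z,v),v^+)\in\mathcal Z$.

Thus $\kappa(z,z,v)=v$. With $C:=\sqrt{1/c_l+\kappa_{\max}}$, (4a) and (4b) give
$$\|(x,\kappa(x,z,v))-(z,v)\|\le Ce\qquad\text{if }\Delta(x,z,v)\le e\le\bar s.\tag{5}$$

**Assumption 3.** There are $\alpha_\ell,\alpha_c\in\mathcal K_\infty$ such that the stage cost satisfies
$$\ell(\xi)\ge\alpha_\ell(\|\xi\|),\qquad \ell(\xi')-\ell(\xi)\le\alpha_c(\|\xi'-\xi\|)\qquad\text{for }\xi,\xi'\in\mathcal Z.\tag{6}$$

**Assumption 4.** For each constraint function $\phi\in\{g_i,h_j\}$ there is $L_\phi\ge0$ with $\phi(\xi')-\phi(\xi)\le L_\phi\|\xi'-\xi\|$ whenever $\xi\in\mathcal Z$ and $\|\xi'-\xi\|\le C\bar s$.

Put $c_i^{\rm R}=CL_{g_i}$ and $c_j^{\rm P}=CL_{h_j}$. If $\Delta(x,z,v)\le e\le\bar s$ and $u=\kappa(x,z,v)$, then (5) gives
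$$g_i(x,u)\le g_i(z,v)+c_i^{\rm R}e,\qquad h_j(x,u)\le h_j(z,v)+c_j^{\rm P}e.\tag{7}$$
Ass. 4 serves only to supply these constants, which are part of the scheme. It can be dropped if other nonnegative constants satisfying (7) are used.

### 2.3 Uncertainty description

**Assumption 5.** There are functions $\tilde w^\varepsilon:\mathcal Z\times\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, $\varepsilon\in[0,1]$, such that for $(z,v),(x,u)\in\mathcal Z$ with $u=\kappa(x,z,v)$, and for $c\in[0,\bar s]$,
$$\sqrt{c_u}\,\hat w^\varepsilon(z,v)\le\tilde w^\varepsilon(z,v,0),\tag{8a}$$
$$\tilde w^\varepsilon(x,u,c-e)\le\tilde w^\varepsilon(z,v,c)\qquad\text{if }\Delta(x,z,v)\le e\le c,\tag{8b}$$
$$\tilde w^{\varepsilon_1}(x,u,c)\le\tilde w^{\varepsilon_2}(z,v,c)\qquad\text{if }\varepsilon_1\le\varepsilon_2\text{ and }x=z.\tag{8c}$$

This is the part of [SA, Ass. 6] that we need, scaled by $\sqrt{c_u}$. In particular, $\tilde w^\varepsilon(z,v,c)$ is nondecreasing in $c$ and in $\varepsilon$. The range of $x$ in (8c) is not specified in [SA, (22)]. We say that (8c) holds in the *strong form* if it holds for all $x$ with $\Delta(x,z,v)\le\bar s$.

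The only probabilistic estimate we need concerns a single step.

**Proposition 6.** Let Ass. 1, 2 and 5 hold. Let $(z,v),(z^+,v^+)\in\mathcal Z$ with $z^+=f(z,v)$, and let $\tilde w^\varepsilon(z,v,0)\le w\le\bar s$. Then
$$\mathbb P[\Delta(z^++d_w(z,v),z^+,v^+)\le w]\ge\varepsilon.$$

**Proof.** By (8a), $\sqrt{c_u}\|d_w\|\le w$ with probability at least $\varepsilon$. Fix such a $d_w$ and let $\psi(\tau)=\Delta(z^++\tau d_w,z^+,v^+)$. By (4a), $\psi(\tau)\le\bar s$ implies $\psi(\tau)\le\tau w$. So the continuous function $\psi$, which starts at $0$, does not reach $\bar s$ on $[0,1)$. Hence $\psi(1)\le\bar s$, and therefore $\psi(1)\le w$. $\square$

Condition (8a) is not used again. It may be replaced by the conclusion of Prop. 6.

## 3. Stochastic Model Predictive Control Framework

We state the scheme in Sec. 3.1 and the two corrections in Secs. 3.2 and 3.3. The theorem and its proof follow in Sec. 3.4.

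### 3.1 Nonlinear MPC scheme

Fix a horizon $N\ge1$. At time $t$, the controller minimizes
$$\sum_{k=0}^{N-1}\ell(x_k,u_k)+V_f(x_N)$$
over the inputs $u_k$ and the disturbance bounds $w_k^p$, subject to
$$x_0=x(t),\qquad s_0^p=0,\tag{9a}$$
$$x_{k+1}=f(x_k,u_k),\qquad s^p_{k+1}=\rho s^1_k+w^p_k,\tag{9b}$$
$$g_i(x_k,u_k)+c_i^{\rm R}s_k^1\le0,\tag{9c}$$
$$h_j(x_{k+1},u_{k+1})+c_j^{\rm P}s_{k+1}^{p_j}\le0,\tag{9d}$$
$$\tilde w^p(x_k,u_k,\sigma_k^p)\le w_k^p,\tag{9e}$$
$$s_k^1\le\bar s,\qquad w_k^p\le w_k^1\le\bar w,\tag{9f}$$
$$(x_N,s_N^1)\in\mathcal X_f,\qquad u_N=k_f(x_N),\tag{9g}$$
$$h_j(x_0,u_0)\le0\quad\text{if }j\in\mathcal A(t),\tag{9h}$$
for all $i$, $j$, $k=0,\dots,N-1$ and $p\in\mathcal P\cup\{1\}$. In (9e), [SA] use $\sigma_k^p=s_k^p$. We also allow $\sigma_k^p=s_k^1$.

As is implicit in [SA], the minimum is taken to be attained whenever (9) is feasible, and a minimizer is selected measurably. We denote it by $x^*_{k|t},u^*_{k|t},w^{p,*}_{k|t}$ and its cost by $V(t)$. The applied input is $u(t)=u^*_{0|t}$.

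### 3.2 Chance constraints

Constraint (9d) restricts the predicted input $u^*_{1|t}$, whereas (3) concerns the re-optimized input $u^*_{0|t+1}$. We link the two by adding (9h), with
$$\mathcal A(0)=\emptyset,\qquad\mathcal A(t+1)=\big\{j\ \big|\ \Delta(x(t+1),x^*_{1|t},u^*_{1|t})\le w^{p_j,*}_{0|t}\big\}.\tag{10}$$
If $h_j$ depends only on the state, its constraint (9h) contains no decision variable. Thm. 8 shows that it holds in closed loop, so it can be deleted without changing the controller.

### 3.3 Terminal ingredients

Let $\bar w_{\min}=\inf_{(x,u)\in\mathcal Z}\tilde w^1(x,u,0)$.

**Assumption 7.** There are a controller $k_f$, a positive definite cost $V_f$, a constant $\bar w\ge0$, and a set $\mathcal X_f\subset\mathbb R^n\times[0,\bar s]$ with compact projection $\mathcal X_{f,x}\subset\mathbb R^n$, with the following properties. For $(x,s)\in\mathcal X_f$, $u=k_f(x)$ and $x^+=f(x,u)$,
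$$V_f(x^+)+\ell(x,u)\le V_f(x),\tag{11a}$$
$$g_i(x,u)+c_i^{\rm R}s\le0,\qquad\tilde w^1(x,u,s)\le\bar w,\qquad(x^+,k_f(x^+))\in\mathcal Z.\tag{11b}$$
Further, let $\bar w_{\min}\le w\le\min\{\bar w,\bar s\}$ and $\beta^p=\rho s+\tilde w^p(x,u,s)-\rho^Nw$. If $\beta^1\ge0$ and $\Delta(y,x^+,k_f(x^+))\le\rho^Nw$, then
$$(y,\beta^1)\in\mathcal X_f,\tag{12a}$$
$$h_j(y,k_f(y))+c_j^{\rm P}\beta^{p_j}\le0.\tag{12b}$$
Finally, for some $\alpha_f\in\mathcal K_\infty$,
$$V_f(y)-V_f(x)\le\alpha_f(\|y-x\|)\qquad\text{for }x,y\in\mathcal X_{f,x}.\tag{13}$$

Everything except (12b) is contained in [SA, Ass. 9]. The last condition of (11b) is implicit there, since $V_\delta$ is evaluated at that point.

In [SA, (30f)], inequality (12b) appears with $x^+$ in place of $y$. Part IV of the proof in [SA], however, uses
$$h_j(x^+,k_f(x^+))+c_j^{\rm P}\big(\rho s+\tilde w^{p_j}(x,u,s)\big)\le0.$$
For a state-only $h_j$, this implies (12b) by (7). If $\bar w_{\min}=0$, it is the case $w=0$ of the printed assumption.

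### 3.4 Theoretical analysis

Define $\alpha_w\in\mathcal K_\infty$ by
$$\alpha_w(w)=\alpha_f(C\rho^Nw)+\sum_{k=0}^{N-1}\alpha_c(C\rho^kw).$$
Let $\omega(r)$ be the supremum of the optimal costs of all feasible instances of (9) with $\|x_0\|\le r$, or $0$ if there are none. By (6), (13) and compactness, all feasible costs have a common upper bound, so $\omega$ is finite.

**Theorem 8.** Let Ass. 1–5 and 7 hold. Let either $\sigma^p=s^1$, or $\sigma^p=s^p$ with (8c) in the strong form. If (9) is feasible at $t=0$, then almost surely the following hold for all $t$.

(a) Problem (9) is feasible.

(b) The constraints (2) and (3) are satisfied.

(c) The optimal cost satisfies
$$V(t+1)\le V(t)-\alpha_\ell(\|x(t)\|)+\alpha_w(\bar w).\tag{14}$$
For each $r$ with $\alpha_\ell(r)>\alpha_w(\bar w)$ there are $K>0$ and $\lambda\in(0,1)$, independent of $t$, $x(0)$ and the disturbance realization, such that
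$$\alpha_\ell(\|x(t)\|)\le\max\big\{K\lambda^t\|x(0)\|,\ \omega(r)+\alpha_w(\bar w)\big\}.\tag{15}$$
Thus the origin is practically asymptotically stable with radius $\alpha_\ell^{-1}(\omega(r)+\alpha_w(\bar w))$.

**Proof.** Suppose that (9) is feasible at time $t$, and write $x_k,u_k,s_k^p,w_k^p$ for the minimizer.

**I. Candidate solution.** Extend the minimizer by one step: set $w_N^p=\tilde w^p(x_N,u_N,s_N^1)$, continue (9b), and set $u_{N+1}=k_f(x_{N+1})$. For $k\le N$ we have $0\le s_k^p\le s_k^1\le\bar s$. By (11b) and the monotonicity of $\tilde w$, the constraints (9c), (9e) and (9f) also hold at $k=N$, and $(x_k,u_k)\in\mathcal Z$ for $k\le N+1$. Since $w_0^p=s_1^p\le\bar s$, Prop. 6 gives
$$\mathbb P_t[\Delta(x(t+1),x_1,u_1)\le w_0^p]\ge p,\qquad p\in\mathcal P\cup\{1\}.\tag{16}$$

At time $t+1$, track the old prediction and keep the old disturbance bounds:
$$\check u_k=\kappa(\check x_k,x_{k+1},u_{k+1}),\qquad\check w_k^p=w_{k+1}^p,\qquad k=0,\dots,N-1.\tag{17}$$
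Here $\check x_k$ and $\check s_k^p\ge0$ are generated by (9a) and (9b) from $x(t+1)$, and $\check u_N=k_f(\check x_N)$. Put $e_k=\rho^kw_0^1$. Almost surely, for $k=0,\dots,N$,
$$\Delta(\check x_k,x_{k+1},u_{k+1})\le e_k,\tag{18}$$
$$\check s_k^p=s_{k+1}^p-e_k\qquad\text{if }p=1\text{ or }k\ge1.\tag{19}$$
The bound (18) is (16) with $p=1$, followed by (4c). The identity (19) holds because $s_1^1-\check s_0^1=e_0$ and, by (9b), $s^p_{k+2}-\check s^p_{k+1}=\rho(s^1_{k+1}-\check s^1_k)$.

**II. Recursive feasibility.** Let $k\le N-1$. When (18) and (19) are inserted into (7) and (8b), the terms $e_k$ cancel:
$$
\begin{aligned}
g_i(\check x_k,\check u_k)+c_i^{\rm R}\check s_k^1&\le g_i(x_{k+1},u_{k+1})+c_i^{\rm R}s_{k+1}^1\le0,\\
h_j(\check x_k,\check u_k)+c_j^{\rm P}\check s_k^{p_j}&\le h_j(x_{k+1},u_{k+1})+c_j^{\rm P}s_{k+1}^{p_j}\le0\qquad(k\ge1),\\
\tilde w^p(\check x_k,\check u_k,\check\sigma_k^p)&\le\tilde w^p(x_{k+1},u_{k+1},\sigma_{k+1}^p)\le w_{k+1}^p=\check w_k^p.
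\end{aligned}
$$
The first line shows $(\check x_k,\check u_k)\in\mathcal Z$, as the third requires. For $k=0$ and $\sigma^p=s^p$, the third line follows instead from the strong form of (8c) at $c=0$ and monotonicity in $c$. The bounds (9f) are inherited through (17) and (19).

Now apply (12a) and (12b) with $(x,s)=(x_N,s_N^1)$, $w=w_0^1$ and $y=\check x_N$. This is admissible by (9e), (9f), $w_0^1\le\bar s$ and (18), and (19) gives $\beta^p=\check s_N^p\ge0$. We obtain (9g) and the last instance of (9d).

Finally, for $j\in\mathcal A(t+1)$, (7), (10) and (9d) give
$$h_j(\check x_0,\check u_0)\le h_j(x_1,u_1)+c_j^{\rm P}w_0^{p_j}\le0,$$
which is (9h). The candidate is feasible, and (a) follows by induction on $t$.

**III. Constraint satisfaction.** Constraint (2) is (9c) at $k=0$. By (16), $\mathbb P_t[j\in\mathcal A(t+1)]\ge p_j$. On this event, (9h) gives $h_j(x(t+1),u(t+1))\le0$. This proves (3).

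**IV. Practical stability.** By (12a) with $y=x_{N+1}$, we have $x_{N+1}\in\mathcal X_{f,x}$. Bound the cost of the candidate by (18), (5), (6) and (13), and then use (11a):
$$V(t+1)\le\sum_{k=1}^{N}\ell(x_k,u_k)+V_f(x_{N+1})+\alpha_w(w_0^1)\le V(t)-\ell(x_0,u_0)+\alpha_w(\bar w).$$
This gives (14).

Put $a=\alpha_w(\bar w)$. Let $M>\alpha_\ell(r)$ bound all feasible costs, and let $\lambda=1-(\alpha_\ell(r)-a)/M\in(0,1)$. If $\|x(t)\|\le r$, then (14) gives $V(t+1)\le\omega(r)+a$. Otherwise it gives $V(t+1)\le V(t)-(1-\lambda)M\le\lambda V(t)$. Hence
$$\alpha_\ell(\|x(t)\|)\le V(t)\le\max\{\lambda^tV(0),\ \omega(r)+a\}.$$
Since $V(0)\le\max\{\omega(r),\,M\|x(0)\|/r\}$, (15) holds with $K=M/r$. $\square$

### 3.5 Discussion

**Remark 9.** Three parts of the earlier argument are no longer needed.

- The identity (19) replaces the coupled induction of Köhler et al. (2019a, proof of Thm. 1, Part II) and its stochastic extension [SA, (35)–(38)]. As a by-product, (12a) is needed for one successor tube size instead of an interval.
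- The probabilistic tube along the horizon [SA, Thm. 8] is not used. Probability enters only through (16).
- The two external stability results invoked by Köhler et al. (2019a, Part VI) are replaced by the last paragraph of Part IV.

The summability condition in [SA, Ass. 3] is also unnecessary. When it holds, it bounds $\alpha_w$ uniformly in $N$.

**Remark 10.** In [SA, (39)], the optimal cost is asserted to be at most $\alpha^+(\|x\|)$ for some $\alpha^+\in\mathcal K_\infty$. Whenever this is true, $\omega\le\alpha^+$, and (15) gives the usual radius $\alpha_\ell^{-1}(\alpha^+(r)+\alpha_w(\bar w))$. The bound does not follow from the assumptions alone (Example 4).

It does hold near a strictly feasible origin. Suppose there is $\eta>0$ with $\bar w\le(1-\rho)\eta$ such that
$$(x,s)\in\mathcal X_f\quad\text{and}\quad h_j(x,u)+c_j^{\rm P}s\le0\qquad\text{whenever }\|(x,u)\|\le\eta,\ 0\le s\le\eta.$$
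Let $\|x_0\|\le r\le\eta$ with $\alpha_f(r)\le\alpha_\ell(\eta)$. Choose $u_k=k_f(x_k)$ and $w_k^p=\bar w$, so that $s_k^p=s_k^1\le\eta$. By (12a) with $w=\bar w_{\min}$ and $y=x^+$, all $x_k$ lie in $\mathcal X_{f,x}$. Then (6), (11a) and (13) give
$$\alpha_\ell(\|(x_k,u_k)\|)\le V_f(x_k)\le V_f(x_0)\le\alpha_f(r)\le\alpha_\ell(\eta).$$
So this choice is feasible, by the property of $\eta$ and (11b). By (11a), it costs at most $V_f(x_0)$. Hence $\omega(r)\le\alpha_f(r)$. For fixed $\eta$ and fixed comparison functions, the radius can therefore be taken to zero as $\bar w\to0$.

**Remark 11.** We have adopted the following readings of [SA].

- The argument of $\alpha_c$ is the distance between the two points, and tube sizes range up to $\sqrt{\delta_{\rm loc}}$. Both agree with Köhler et al. (2019a).
- The $j$-th ICC uses the tube of level $p_j$, and $u_N=k_f(x_N)$, as in [SA, (30f), (32a)].
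- The Lipschitz radius is $C\bar s$ in place of $\bar s/\sqrt{c_l}$, so that it covers the input deviation. This matters only for deriving (7), which defines the constants of the scheme.

## 4. Numerical Examples

The examples show what fails without the qualifications in Thm. 8. All are scalar, with
$$f(x,u)=\tfrac x2+\varphi(u),\qquad\mathcal Z=[-9,9]^2,\qquad\ell=x^2+u^2,\qquad V_f=2x^2,\qquad k_f=0.$$
The $g_i$ are $\pm x-9$ and $\pm u-9$. We take $\Delta=|x-z|$, $\kappa=v$, $\rho=\frac12$, $\bar s=2$, $c_l=c_u=c_i^{\rm R}=c^{\rm P}=1$, and one ICC of level $p=\frac12$.

In the *noisy case*, $d_w$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $\bar w=1$. In the *noise-free case*, $d_w$, $\tilde w^\varepsilon$ and $\bar w$ are zero.

**Example 1 (the printed terminal inequality).** Take the noisy case with $\varphi=0$, $N=1$, $h=x-\frac12$ and $\mathcal X_f=[-1,1]\times[0,1]$. Let $\tilde w^\varepsilon=0$ for $\varepsilon\le\frac12$ and $\tilde w^\varepsilon=1$ otherwise. On $\mathcal X_f$ we have $|y|\le1$, $\beta^1\le1$, $\beta^p\le0$ and $h(x^+)\le0$, so the assumptions of [SA] hold.

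The problem is feasible at $x(0)=1$. With probability $\frac14$, $x(1)=\frac32$. Every prediction then has $x_1=\frac34$, so (9d) is infeasible. Moreover, $\mathbb P_1[h(x(2))\le0]=\frac14<p$ under any controller.

**Example 2 (omitting (9h)).** Take the noise-free case with $\varphi(u)=u$, $N=1$, $h=u-\frac1{10}$ and $\mathcal X_f=[-1,1]\times\{0\}$. The assumptions of [SA] and ours hold. Without (9h), the unconstrained minimizer $u=-x/3$ is feasible at $x(0)=-3$ and at $x(1)=-\frac12$. Thus $u(1)=\frac16$, and $\mathbb P_0[h(x(1),u(1))\le0]=0$.

**Example 3 ($\sigma^p=s^p$ without the strong form of (8c)).** Take the noisy case with $\varphi=0$, $N=2$, $h=x-\frac94$ and $\mathcal X_f=[-1,1]\times[0,\frac32]$. Let $\tilde w^\varepsilon(z,v,c)=0$ if $\varepsilon\le\frac12$, $c=0$ and $z\ne3$, and let it equal $1$ otherwise. Ass. 5 holds. So does Ass. 7, since $|y|\le\frac34$ and $\beta^p\le\beta^1\le\frac32$.

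At $x(0)=4$, the problem is feasible with $w_0^p=w_1^p=0$. With probability $\frac14$, $x(1)=3$. Then (9e) forces $w_0^p\ge1$, and (9d) fails because $\frac32+1>\frac94$.

**Example 4 (the term $\omega$).** Take the noise-free case with $N=2$, $h=x-9$ and $\mathcal X_f=\{(0,0)\}$. Let $\varphi(u)=u$ for $|u|\ge1$ and $\varphi(u)=0$ otherwise. The assumptions of [SA] and ours hold. The terminal constraint reads
$$\tfrac14x(0)+\tfrac12\varphi(u_0)+\varphi(u_1)=0.$$
For $0<|x(0)|\le1$, it is met by the feasible inputs $u_0=4$, $u_1=-2-x(0)/4$, but never with $\varphi(u_0)=0$. Hence $V(0)\ge1$ and $|x(1)|\ge\frac12$ for arbitrarily small $x(0)\ne0$, although $\bar w=0$. The radius therefore cannot be bounded by a $\mathcal K_\infty$ function of $\bar w$ alone.

## 5. Conclusion

Keeping the previous disturbance bounds reduces the tube analysis of the Schlüter–Allgöwer scheme to one linear identity. With the corrected terminal inequality, the first-step constraint for input-dependent ICCs, and the stated monotonicity conditions, this yields recursive feasibility, constraint satisfaction and practical asymptotic stability. The proof uses no external result on robust MPC or Lyapunov stability.
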